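# Federated Semi-Supervised Learning at Every Pseudo-Label Temperature: Faster Rates and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated semi-supervised learning (Fed-SSL) can be posed as a joint minimization over a model and pseudo labels. Wang, Wang, Sun and Chang proved an $O(T^{-1/2})$ rate after $T$ communication rounds when the label regularizer is strongly convex. Later variance reduction methods give $O(T^{-2/3})$ for smooth sample losses, but their complexity is linear in the inverse label temperature $\kappa$. We bound the complexity in terms of a noise modulus, which every instance has and which compares the change of the gradient noise with the cost of stale labels. For smooth sample losses, our method reduces $\kappa$ to $\sqrt\kappa$ in the stochastic term and removes it from the deterministic term. We prove that $\sqrt\kappa$ is necessary. For a modulus with exponent $p$, the optimal rate is $T^{-1/(2-p)}$ when $p<1/2$ and $T^{-2/3}$ when $p>1/2$. If the classification margins have bounded density, the rate is $\tilde O(T^{-2/3})$ uniformly in the temperature, hard labels included.

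## I. Introduction

In federated learning (FL), clients train a common model while keeping their data [2]. Much of that data is unlabeled, and pseudo-labeling [3] uses it by training on the model's own predictions. Wang et al. [1] treated the pseudo labels as a second block of variables, with an entropy regularizer whose weight $\alpha_1$ acts as a temperature. Their main theorem gives the rate $O(T^{-1/2})$ for their algorithm Fed-SHVR under arbitrary data heterogeneity.

Sharp labels are an obstacle to faster rates. At low temperature, a small change of the model can change a label abruptly, and the gradient changes with it. Variance reduction relies on gradients changing slowly. This paper determines how much the obstacle costs.

### A. Related Works

Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the noise variance. Suppose that $K$ clients each draw $\tau$ samples per round. For one block of variables, the expected squared gradient norm can be made $O(L\Delta/T+\sqrt{L\Delta\sigma^2/(K\tau T)})$ [4], [5]. Rates of order $T^{-1/2}$ for a shared block with local blocks appear in [6], [7].

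If the sampled gradients are $\bar L$-Lipschitz in mean square, recursive estimators [8], [9] improve the stochastic term to $(\bar L\Delta\sigma/(K\tau T))^{2/3}$ [5], [10], which is optimal [11]. Unequal variances are treated in [12], and such estimators are used for EM in [13].

One can apply these results to Fed-SSL by eliminating the labels. If the regularizer is $\mu$-strongly convex and $\kappa=L/(\mu\alpha_1)$, elimination multiplies the Lipschitz constants by $1+\kappa$. This gives

$$
O\left(\frac{(1+\kappa)L\Delta}{T}+\frac{\sigma^2}{K\tau T}+\Big(\frac{(1+\kappa)\bar L\Delta\sigma}{K\tau T}\Big)^{2/3}\right), \tag{1}
$$

the best earlier $T^{-2/3}$ guarantee that we know for this problem. It gives nothing for hard labels.

Several of our tools come from earlier work.

- Nested and tree-structured gradient estimators appear in [14]–[16]. The allocation of samples across scales, and the resulting threshold, follow multilevel Monte Carlo [17].
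- Exact minimization over one block is known to remove that block's smoothness constant from deterministic rates [18].
- Our margin argument follows [19] and uses a distribution-dependent Pinsker inequality in the spirit of [20].
- Hidden random directions [11], [21] and chains split between two groups of machines [10], [22] are standard in lower bounds. A clock coordinate with hidden bumps is used for zeroth-order methods in [23].

### B. Contributions

- **Algorithm design:** We propose Fed-SMVR, a Fed-SSL method with multiscale variance reduction. Its analysis rests on the fact that the cost of stale labels telescopes at every time scale. The labels need not be continuous in the model.
- **Convergence analysis:** Theorem 1 holds under weaker assumptions than [1, Theorem 1] and is never worse, up to a universal constant. In the setting of (1), it removes the first factor $1+\kappa$ and replaces the second by $\sqrt{1+\kappa}$. Under a margin condition, it gives rates faster than $T^{-1/2}$ that do not depend on the temperature.
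- **Lower bounds:** Theorem 2 shows that $\sqrt\kappa$ is necessary for all randomized algorithms, with the regularizer of [1]. Theorem 3 shows that, for balanced workloads, Theorem 1 is optimal for every modulus up to a squared logarithm. For power moduli with $p\ne1/2$ it is optimal up to constants.

**Synopsis:** Section II states the problem and Section III describes the algorithm. Section IV gives the upper and lower bounds, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. Fed-SSL Optimization Problem

Given positive weights $\omega_k$ that sum to one, we minimize

$$
F(\theta,v)=\sum_{k=1}^K\omega_kF_k(\theta,v_k),\qquad v_k\in\mathcal V_k. \tag{2}
$$

In the model of [1], a sample $\xi$ contains an unlabeled point $x$. The pseudo label $v_k(x)$ is a distribution on $C$ classes, and

$$
F_k(\theta,v_k)=\mathbb E_\xi\big[h(\theta;\xi)+\langle q(\theta;x),v_k(x)\rangle+\alpha_1{\rm KL}(v_k(x),\mathbf 1/C)\big]. \tag{3}
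$$

Here $q_i$ is the weighted cross-entropy loss of class $i$, and $h$ contains the supervised loss and the confidence penalty. The expectation may be over a finite data set or a population. Setting $\alpha_1=0$ gives hard labels.

We use the special form (3) only where stated. In general, we assume that $F$ is bounded below and fix a measurable minimizer $v_k(\theta)$ of $F_k(\theta,\cdot)$. For hard labels we take a one-hot minimizer. Define

$$
\Phi(\theta)=F(\theta,v(\theta)),\qquad G(\theta)=\nabla_\theta F(\theta,v)\big|_{v=v(\theta)},
$$

and let $\Delta\ge\Phi(\theta^0)-\inf\Phi$.

The optimality gap of [1] at a pair $(\theta,v)$ is $\|G(\theta)\|^2+\sum_k\omega_k\|v_k(\theta)-v_k\|^2$. We return a pair $(\hat\theta,v(\hat\theta))$, whose gap is exactly $\|G(\hat\theta)\|^2$.

### B. Communication Model

In one round, the server broadcasts a message. Client $k$ then makes, adaptively, at most $\tau_k$ calls of each of the following kinds, and uploads a message.

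- A *label call* at $\theta$ returns $v_k(\theta)$.
- A *gradient call* at two pairs $(\theta,v_k)$ and $(\theta',v_k')$ draws a fresh sample $\xi$ and returns the stochastic gradient $g_k(\cdot,\cdot;\xi)$ at both.

After $T$ rounds the server outputs $\hat\theta$. This model includes Fed-SHVR. Put

$$
\tau_\Sigma=\sum_k\tau_k,\qquad V=\sum_k\frac{\omega_k^2}{\tau_k},\qquad \chi=\frac1V\max_k\frac{\omega_k}{\tau_k}.
$$

We call the workload *balanced* if $\tau_k$ is proportional to $\omega_k$. This is the case when the weights are proportional to the data sizes and all clients run the same number of epochs. Then $V=1/\tau_\Sigma$ and $\chi=1$.

## III. Proposed Fed-SMVR Algorithm

The method makes $R=2^J$ model updates. For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{j(t)}$. We call $j(t)$ the level of $t$.

**Client Update:** Each client relabels at $\theta^t$. It then estimates the change of its gradient since $\theta^{t^-}$, using at each model the labels of that model.

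**Server Update:** The server adds the weighted changes to its estimate at $\theta^{t^-}$ and takes a gradient step.

**Algorithm 1 (Fed-SMVR).** The input is $\theta^0$, $R=2^J$ and positive integers $n_*,n_0,\dots,n_{J-1}$. For $t=0,\dots,R-1$:

1. The server broadcasts $\theta^t$, and client $k$ computes $v_k(\theta^t)$.
2. If $t=0$, client $k$ spends $n_*$ rounds averaging $g_k(\theta^0,v_k(\theta^0);\xi)$ over $n_*\tau_k$ samples. The $\omega$-weighted sum of these averages is $\widehat G^0$.
3. If $t\ge1$, client $k$ spends $n_{j(t)}$ rounds averaging
$$g_k(\theta^t,v_k(\theta^t);\xi)-g_k(\theta^{t^-},v_k(\theta^{t^-});\xi)$$
over $n_{j(t)}\tau_k$ samples. The server adds the $\omega$-weighted sum of these averages to $\widehat G^{t^-}$ and obtains $\widehat G^t$.
4. The server sets $\theta^{t+1}=\theta^t-\widehat G^t/(2L)$.

The output $\hat\theta$ is drawn uniformly from $\theta^0,\dots,\theta^{R-1}$.

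**Remark 1.** The step size does not depend on the temperature. Only $O(J)$ earlier models need to be stored. In model (3), only the sampled points need labels, so no pass over all unlabeled data is required.

## IV. Convergence Analysis

### A. Assumptions

**Assumption 1.** For every $k$ and $v_k\in\mathcal V_k$, the gradient of $F_k(\cdot,v_k)$ is $L$-Lipschitz.

**Assumption 2.** Samples are independent across draws and clients. The noise $\zeta_k(\theta,v_k;\xi)=g_k(\theta,v_k;\xi)-\nabla_\theta F_k(\theta,v_k)$ satisfies $\mathbb E\zeta_k=0$ and $\mathbb E\|\zeta_k\|^2\le\sigma^2$, where $\sigma>0$.

Reference [1] assumes in addition that the regularizer is strongly convex and that $\nabla_\theta F_k$ is $L$-Lipschitz jointly in $(\theta,v_k)$.

The cost of using the labels of $\theta$ at another model $\theta'$ is

$$
\Gamma_k(\theta,\theta')=F_k(\theta',v_k(\theta))-F_k(\theta',v_k(\theta'))\ge0 .
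$$

Let $\Gamma=\sum_k\omega_k\Gamma_k$ and $D(\theta,\theta')=L\|\theta'-\theta\|^2+\Gamma(\theta,\theta')$.

**Definition 1.** A concave nondecreasing function $\varphi:[0,\infty)\to[0,1]$ is a *noise modulus* if, for all $\theta,\theta'$,

$$
\sum_k\frac{\omega_k^2}{\tau_k}\,\mathbb E\big\|\zeta_k(\theta',v_k(\theta');\xi)-\zeta_k(\theta,v_k(\theta);\xi)\big\|^2\le4\sigma^2V\varphi\big(D(\theta,\theta')\big). \tag{4}
$$

By Assumption 2, $\varphi\equiv1$ is always a modulus. The next lemma gives smaller ones. We call model (3) *regular* if $g_k$ is the gradient of the sampled loss, each $h(\cdot;\xi)+q_i(\cdot;x)$ has an $\ell$-Lipschitz gradient, and $\|\nabla q_i-\nabla q_{i'}\|\le\Lambda$ for all classes $i,i'$.

**Lemma 1.**

(i) Suppose that $\mathcal V_k$ is convex, $F_k(\theta,\cdot)$ is $\mu\alpha_1$-strongly convex, and $\zeta_k$ is $\bar L$-Lipschitz in mean square with respect to $(\theta,v_k)$. Then, with $H=\bar L\sqrt{\max\{1,2\chi\kappa\}}$, a modulus is

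$$
\varphi(D)=\min\{1,\;H^2D/(4\sigma^2L)\}. \tag{5}
$$

(ii) In a regular model with $\alpha_1>0$, (5) is a modulus with $H^2=\max\{2\ell^2,\chi\Lambda^2L/\alpha_1\}$.

(iii) In a regular model, let the margin $m(\theta;x)$ be the difference between the two smallest entries of $q(\theta;x)$. Suppose that, for some $\nu\ge0$, $m_0>0$ and $\beta\in(0,1]$,

$$
\mathbb P_x\big(m(\theta;x)\le r\big)\le\nu+(r/m_0)^\beta \tag{6}
$$

for all clients, all $\theta$ and all $r>0$. Put $c_C=\max\{4,2\ln C\}$. Then, for every $\alpha_1\ge0$, a modulus is

$$
\varphi(D)=\min\Big\{1,\ \frac{\ell^2D}{2\sigma^2L}+\frac{\nu\Lambda^2}{2\sigma^2}+\frac{\Lambda^2}{\sigma^2}\Big(\frac{\chi c_CD}{m_0}\Big)^{\beta/(1+\beta)}\Big\}.
$$

*Proof:* See Appendix A.

The hypothesis of (i) holds under the assumptions of [1] whenever the sampled gradients are $\bar L$-Lipschitz. Part (ii) shows that $H$ need not grow with the number of unlabeled points. The floor $\nu$ in (6) allows for finite data, where a point may lie on a decision boundary.

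### B. Convergence Analysis of Fed-SMVR

For $0<\epsilon^2\le L\Delta$, let $R=2^J$ be the least power of two that is at least $10L\Delta/\epsilon^2$. Define

$$
\varphi_j=\varphi(4^j\epsilon^2/L),\qquad S=\sum_{j=0}^{J-1}\sqrt{2^{-j}\varphi_j}.
$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\varphi$ be a noise modulus. Run Algorithm 1 with

$$
n_*=1+\lfloor4\sigma^2V/\epsilon^2\rfloor,\qquad n_j=1+\big\lfloor16\sigma^2VS\sqrt{2^j\varphi_j}/\epsilon^2\big\rfloor .
$$

Then $\mathbb E\|G(\hat\theta)\|^2\le\epsilon^2$, and the number of rounds is at most

$$
T_\epsilon=\frac{21L\Delta}{\epsilon^2}+\frac{4\sigma^2V}{\epsilon^2}+\frac{160L\Delta\sigma^2V}{\epsilon^4}\,S^2. \tag{7}
$$

*Proof:* See Appendix B.

**Remark 2.** Since $S<4$, the rate is always $O(L\Delta/T+\sqrt{L\Delta\sigma^2V/T})$. In [1, Theorem 1], the step size condition makes the first term at least $16L\Delta/T$. When $\max_k\tau_k\ge2$, the arithmetic–geometric mean inequality shows that the whole bound is also $\Omega(\sqrt{L\Delta\sigma^2/T})$. So even $\varphi\equiv1$ gains a factor $\sqrt V$. Minibatch SGD also achieves this gain, and we do not claim it as new. The advance is the factor $S^2$.

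**Corollary 1 (power moduli).** Let $\varphi(D)=\min\{1,(D/D_0)^p\}$ with $0\le p\le1$, and put $r_\epsilon=\min\{1,\epsilon^2/(LD_0)\}$. For $p\ne1/2$,

$$
T_\epsilon=O_p\Big(\frac{L\Delta+\sigma^2V}{\epsilon^2}+\frac{L\Delta\sigma^2V}{\epsilon^4}\,r_\epsilon^{\min\{p,1/2\}}\Big). \tag{8}
$$

For $p=1/2$, the last term is multiplied by $\ln^2(e/r_\epsilon)$.

**Corollary 2 (soft labels).** With the modulus (5), $T$ rounds suffice for

$$
\mathbb E\|G(\hat\theta)\|^2=O\left(\frac{L\Delta+\sigma^2V}{T}+\min\Big\{\sqrt{\frac{L\Delta\sigma^2V}{T}},\ \Big(\frac{H\Delta\sigma V}{T}\Big)^{2/3}\Big\}\right). \tag{9}
$$

Suppose also that the data are finite, so that a full pass computes $G(\theta)$ exactly in $P$ rounds. Then accuracy $\epsilon^2$ is reached in $O\big(P+(L+H\sqrt{PV})\Delta/\epsilon^2\big)$ rounds.

In the setting of (1), we have $V=1/(K\tau)$ and $H=O(\bar L\sqrt{1+\kappa})$.

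**Corollary 3 (all temperatures).** Under Lemma 1(iii), the last term of (7) is

$$
O\Big(\frac{\nu\Lambda^2VL\Delta}{\epsilon^4}\Big)+\begin{cases}\tilde O(V\epsilon^{-3}),&\beta=1,\\[2pt] O\big(V\epsilon^{-4+2\beta/(1+\beta)}\big),&\beta<1.\end{cases}
$$

The constants depend on $L,\Delta,\sigma,\ell,\Lambda,m_0,\beta,\chi,C$, but not on $\alpha_1\ge0$.

**Corollary 4 (unknown modulus).** For every $n=2^I$, there is a method that needs no knowledge of $\sigma$, $\Delta$, $\varphi$ or $\epsilon$ and uses at most $2(I+1)^2n$ rounds. It attains $\mathbb E\|G(\hat\theta)\|^2\le3\epsilon^2$ for every modulus and every $\epsilon^2\le L\Delta$ with $2T_\epsilon\le n$.

*Proof of Corollaries 1–4:* See Appendix C.

### C. Lower Bounds

The following results cover every randomized algorithm in the model of Section II-B. The dimension and the number of classes may depend on the parameters. We write $c$ for a sufficiently small universal constant.

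In the $\epsilon^{-3}$ lower bound of [11], the difficulty comes from noise that varies with $\theta$. In the next theorem, the noise does not depend on $\theta$ when the labels are fixed.

**Theorem 2.** Let $s>0$ and $\epsilon^2/(cL)\le\alpha_1\le cL\Delta^2/\epsilon^2$. For every algorithm with

$$
T\le c\,\frac{s^2\Delta}{\tau_\Sigma\,\epsilon^3}\sqrt{\frac L{\alpha_1}}, \tag{10}
$$

there is an instance with initial gap at most $\Delta$ on which $\mathbb E\|G(\hat\theta)\|^2>\epsilon^2$. The instance has these properties.

- All clients have the same cost $h(\theta)+\langle q(\theta),v\rangle+\alpha_1{\rm KL}(v,\mathbf 1/C)$, with $v$ in a probability simplex.
- Assumption 1 holds. If $\alpha_1\le L$, so does the joint Lipschitz condition of [1].
- The noise is centered, linear in $v$ and independent of $\theta$. Its second moment is $s^2\|v\|^2$ for all $v\in\mathbb R^C$.

*Proof:* See Appendix D.

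With $s=\sigma$, this instance satisfies Lemma 1(i) with $\mu=1$ and $\bar L=\sigma$. The right side of (10) is then $c\sqrt\kappa\,\bar L\Delta\sigma/(\tau_\Sigma\epsilon^3)$. Hence the power of $\kappa$ in (9) cannot be lowered.

**Theorem 3.** Let $\epsilon^2\le cL\Delta$ and $\max_k\omega_k\le2/3$. Suppose that an algorithm attains $\mathbb E\|G(\hat\theta)\|^2\le\epsilon^2$ on all instances that satisfy Assumptions 1 and 2, have initial gap at most $\Delta$, and have the modulus $\varphi$. Then

$$
T\ge c\Big(\frac{L\Delta}{\epsilon^2}+\frac{\sigma^2}{\tau_\Sigma\epsilon^2}+\frac{L\Delta\sigma^2}{\tau_\Sigma\epsilon^4}\sup_{j\ge0}2^{-j}\varphi_j\Big). \tag{11}
$$

The condition on the weights is needed only for the first term.

*Proof:* See Appendix E.

**Remark 3.** Suppose that the workload is balanced. Since $S^2\le J^2\sup_j2^{-j}\varphi_j$, the bounds (7) and (11) differ by at most $O(J^2)$ for every modulus.

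For a power modulus, consider $j=0$ and the least $j$ with $4^jr_\epsilon\ge1$. These give $\sup_j2^{-j}\varphi_j\ge\frac12r_\epsilon^{\min\{p,1/2\}}$. Thus (8) is the minimax round complexity for every $p\ne1/2$, up to a constant depending on $p$.

## V. Conclusion

The round complexity of Fed-SSL is governed by how the gradient noise changes relative to the cost of stale labels. With smooth sample losses, sharp labels cost a factor $\sqrt\kappa$ in the worst case, and a margin condition removes the dependence on the temperature. Some continuity of the noise is needed to beat $T^{-1/2}$, as Theorem 3 with $\varphi\equiv1$ shows.

A squared logarithm remains between our bounds at $p=1/2$. We do not claim optimality for unbalanced workloads, for a fixed number of classes, for the finite-data bound, or within the subclass (6).

## Appendix A: Proof of Lemma 1

Let $Y_k$ denote the expectation on the left of (4), so that $Y_k\le4\sigma^2$. The numbers $\omega_k^2/(\tau_kV)$ sum to one and are at most $\chi\omega_k$. Jensen's inequality therefore gives

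$$
\sum_k\frac{\omega_k^2}{\tau_k}\Gamma_k^p\le V(\chi\Gamma)^p,\qquad0<p\le1. \tag{12}
$$

**(i)** Strong convexity gives $\Gamma_k\ge\frac{\mu\alpha_1}2\|v_k(\theta')-v_k(\theta)\|^2$. Hence $Y_k\le\bar L^2(\|\theta'-\theta\|^2+2\kappa\Gamma_k/L)$. Apply (12).

**(ii)** For a point $x$, let $v$ and $v'$ be its labels at $\theta$ and $\theta'$. Let $\delta=\frac12\|v-v'\|_1$, and let $\Gamma_x$ be the excess loss of $v$ over $v'$ at $\theta'$. Then $\Gamma_k=\mathbb E\Gamma_x$. By regularity, the two sampled gradients differ by at most $\ell\|\theta'-\theta\|+\Lambda\delta$. Centering does not increase a second moment, so

$$
Y_k\le2\ell^2\|\theta'-\theta\|^2+2\Lambda^2\,\mathbb E\delta^2. \tag{13}
$$

For $\alpha_1>0$ we have $v_i'\propto e^{-q_i(\theta';x)/\alpha_1}$, and therefore $\Gamma_x=\alpha_1{\rm KL}(v,v')$. Pinsker's inequality gives $\Gamma_x\ge2\alpha_1\delta^2$. Apply (13) and (12).

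**(iii)** Put $m=m(\theta';x)$. We claim that

$$
m\delta^2\le c_C\Gamma_x. \tag{14}
$$

For $\alpha_1=0$, either $\delta=0$, or $\delta=1$ and $\Gamma_x\ge m$.

For $\alpha_1>0$, put $b=m/(2\alpha_1)$. If $b\le2\ln C$, then (14) follows from Pinsker's inequality. Otherwise let $A=\{i:v_i>v_i'\}$, so that $v(A)-v'(A)=\delta$. Either $A$ or its complement omits the best class at $\theta'$. Hence $X=\mathbf 1_A-v'(A)$ has variance at most $Ce^{-2b}$ under $v'$. Since $X$ is centered and $|X|\le1$,

$$
\ln\mathbb E_{v'}e^{\lambda X}\le\tfrac12\lambda^2e^\lambda Ce^{-2b}\qquad(\lambda\ge0).
$$

The variational formula for KL, with $\lambda=b\delta\le b$, gives

$$
{\rm KL}(v,v')\ge b\delta^2\big(1-\tfrac12Cbe^{-b}\big)\ge\tfrac12b\delta^2,
$$

because $Cbe^{-b}\le Ce^{-b/2}\le1$. This proves (14).

Splitting according to whether $m\le r$, we obtain

$$
\mathbb E\delta^2\le\nu+(r/m_0)^\beta+c_C\Gamma_k/r .
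$$

Choose $r$ to make the last two terms equal, or let $r\to0$ if $\Gamma_k=0$. This yields $\mathbb E\delta^2\le\nu+2(c_C\Gamma_k/m_0)^{\beta/(1+\beta)}$. Apply (13) and (12). ∎

## Appendix B: Proof of Theorem 1

### A. Some Auxiliary Lemmas

Apply Assumption 1 with the labels fixed at $v(\theta)$. This gives

$$
\Phi(\theta')+\Gamma(\theta,\theta')\le\Phi(\theta)+\langle G(\theta),\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2. \tag{15}
$$

In particular, $\Phi$ grows at most quadratically. Taking $\theta'=\theta-G(\theta)/L$ gives $\|G(\theta)\|^2\le2L(\Phi(\theta)-\inf\Phi)$. By induction on $t$, all the expectations below are finite.

Write $G^t=G(\theta^t)$ and $e^t=\widehat G^t-G^t$. Let $\mathcal G$, $\widehat{\mathcal G}$ and $\mathcal E$ be the averages over $0\le t<R$ of $\mathbb E\|G^t\|^2$, $\mathbb E\|\widehat G^t\|^2$ and $\mathbb E\|e^t\|^2$. Put

$$
X=L\Delta/R+(\mathcal G+\widehat{\mathcal G})/2 .
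$$

Lemmas 2–4 hold for any input to Algorithm 1.

**Lemma 2.** We have $\mathcal G+\widehat{\mathcal G}/2\le4L\Delta/R+\mathcal E$. Consequently $X\le5L\Delta/R+\mathcal E$.

*Proof:* Use (15), $\Gamma\ge0$ and $2\langle G^t,\widehat G^t\rangle=\|G^t\|^2+\|\widehat G^t\|^2-\|e^t\|^2$. These give

$$
\Phi(\theta^{t+1})\le\Phi(\theta^t)-\frac{\|G^t\|^2}{4L}-\frac{\|\widehat G^t\|^2}{8L}+\frac{\|e^t\|^2}{4L}.
$$

Sum over $t$ and take expectations. ∎

The next lemma takes the place of Lipschitz continuity of the labels.

**Lemma 3.** For $0\le j<J$,

$$
\frac{2^j}R\sum_{a=1}^{R/2^j}\mathbb E\,D\big(\theta^{(a-1)2^j},\theta^{a2^j}\big)\le\frac{4^jX}L .
$$

*Proof:* By (15) and Young's inequality,

$$
D(\theta,\theta')\le\Phi(\theta)-\Phi(\theta')+\frac{\|G(\theta)\|^2}{2L}+2L\|\theta'-\theta\|^2 .
$$

Sum this over the consecutive blocks of length $2^j$. The differences of $\Phi$ telescope to at most $\Delta$. The gradient terms contribute at most $R\mathcal G/(2L)$ in expectation.

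The squared displacement over a block is at most $2^j/(4L^2)$ times the sum of $\|\widehat G^t\|^2$ over that block. So the last terms contribute at most $2^jR\widehat{\mathcal G}/(2L)$. The total is at most $2^jRX/L$. ∎

**Lemma 4.** We have

$$
\mathcal E\le\frac{\sigma^2V}{n_*}+\sum_{j<J}\frac{4\sigma^2V}{n_j}\,\varphi(4^jX/L).
$$

*Proof:* Put $\delta^0=e^0$, and $\delta^t=e^t-e^{t^-}$ for $t\ge1$. The samples of step $t$ are fresh, so the $\delta^t$ are martingale differences. Independence and (4) give

$$
\mathbb E\|\delta^0\|^2\le\frac{\sigma^2V}{n_*},\qquad
\mathbb E\|\delta^t\|^2\le\frac{4\sigma^2V}{n_{j(t)}}\,\mathbb E\,\varphi\big(D(\theta^{t^-},\theta^t)\big).
$$

The error $e^t$ is the sum of $\delta^s$ along the deterministic path $t,t^-,\dots,0$. An index $s\ge1$ lies on this path exactly when $s\le t<s+2^{j(s)}$. By orthogonality,

$$
\mathcal E=\mathbb E\|\delta^0\|^2+\sum_{j<J}\frac{2^j}R\sum_{s<R:\,j(s)=j}\mathbb E\|\delta^s\|^2 .
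$$

The pairs $(s^-,s)$ of level $j$ are among the blocks in Lemma 3. Enlarge the inner sum to all those blocks, and apply Jensen's inequality and Lemma 3. ∎

### B. The Proof of Theorem 1

The chosen parameters satisfy

$$
R\ge\frac{10L\Delta}{\epsilon^2},\qquad\frac{\sigma^2V}{n_*}\le\frac{\epsilon^2}4,\qquad\sum_{j<J}\frac{4\sigma^2V\varphi_j}{n_j}\le\frac{\epsilon^2}4. \tag{16}
$$

We show that (16) alone implies the accuracy claim. Since $\varphi$ is concave, nonnegative and nondecreasing,

$$
\varphi(4^jX/L)\le\varphi_j\max\{1,X/\epsilon^2\}.
$$

Lemmas 4 and 2 then give

$$
\mathcal E\le\tfrac14\epsilon^2+\tfrac14\max\{\epsilon^2,X\},\qquad X\le\tfrac34\epsilon^2+\tfrac14\max\{\epsilon^2,X\}.
$$

Hence $X\le\epsilon^2$ and $\mathcal E\le\epsilon^2/2$. By Lemma 2, $\mathbb E\|G(\hat\theta)\|^2=\mathcal G\le\epsilon^2$.

There are $R/2^{j+1}$ steps of level $j$, so the number of rounds is

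$$
n_*+\sum_{j<J}\frac{Rn_j}{2^{j+1}}\le1+\frac{4\sigma^2V}{\epsilon^2}+R+\frac{8R\sigma^2VS^2}{\epsilon^2}. \tag{17}
$$

Finally, $R<20L\Delta/\epsilon^2$ and $1\le L\Delta/\epsilon^2$, which gives (7). ∎

## Appendix C: Proofs of the Corollaries

**Corollary 1.** The terms of $S$ with $4^jr_\epsilon\le1$ equal $r_\epsilon^{p/2}2^{j(p-1/2)}$. Their sum is $O_p(r_\epsilon^{p/2})$ for $p<1/2$ and $O_p(r_\epsilon^{1/4})$ for $p>1/2$. For $p=1/2$ it is $O(r_\epsilon^{1/4}\ln(e/r_\epsilon))$. The remaining terms are at most $2^{-j/2}$ and sum to $O(r_\epsilon^{1/4})$. ∎

**Corollary 2.** Apply Corollary 1 with $p=1$ and $D_0=4\sigma^2L/H^2$. The last term of (8) becomes

$$
O\big(\Delta\sigma V\min\{L\sigma/\epsilon^4,\;H/\epsilon^3\}\big).
$$

Take $\epsilon^2$ to be a large constant times the expression in (9). If $\epsilon^2\le L\Delta$, then $T_\epsilon\le T$. Otherwise return $\theta^0$, which satisfies $\|G(\theta^0)\|^2\le2L\Delta$.

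For finite data, fix $J'\ge0$. Compute $\widehat G^t=G^t$ exactly when $t=0$ or $j(t)\ge J'$. Only levels $j<J'$ then contribute to Lemma 4. So Appendix B applies with $S$ replaced by its partial sum $S'$ over these levels. By (5),

$$
\sigma^2S'^2/\epsilon^2=O(2^{J'}H^2/L^2),
$$

and $S'=0$ if $J'=0$. As in (17), the number of rounds is at most

$$
P(1+R2^{-J'})+R+8R\sigma^2VS'^2/\epsilon^2 .
$$

If $(L/H)\sqrt{P/V}\ge1$, choose $2^{J'}$ within a factor two of this number. Otherwise choose $J'=0$ and note that $P\le(H/L)\sqrt{PV}$. Both cases give the claim. ∎

**Corollary 3.** The map $a\mapsto\sqrt{\min\{1,a\}}$ is subadditive. Hence $S$ is at most the sum of its values for the three summands in Lemma 1(iii), each capped at one. The constant summand contributes $O(\sqrt\nu\Lambda/\sigma)$. The other two are covered by the proof of Corollary 1, with $p=1$ and $p=\beta/(1+\beta)$. ∎

**Corollary 4.** For each $J=0,\dots,I$, run Algorithm 1 with $R=2^J$, $n_*=n$ and $n_j=2^jn/R$. This run takes $n(1+J/2)$ rounds. Estimate $G$ at each of the $I+1$ outputs using $(I+1)n$ fresh rounds, and return the output whose estimate has the smallest norm. The total is at most $2(I+1)^2n$ rounds.

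If $n\ge2T_\epsilon$, one of the runs uses the value of $R$ in Theorem 1. That run satisfies (16), because $\sum_{j<J}2^{-j}\varphi_j\le S^2$.

The returned gradient norm exceeds that of this run by at most twice the largest estimation error. The largest error has second moment at most $\sigma^2V/n\le\epsilon^2/8$. Thus $\mathbb E\|G(\hat\theta)\|^2\le2\epsilon^2+\epsilon^2$. ∎

## Appendix D: Proof of Theorem 2

The instance has $N$ classes, each with a hidden direction. A periodic clock coordinate selects the current class. The gradient stays large until half of the directions have been stored, and learning one direction takes order $s^2/\epsilon^2$ samples.

### A. The Hard Instance

Let $N\ge2$. Let $u_1,\dots,u_N$ be independent uniform unit vectors in $\mathbb R^d$, and let $U$ be the matrix with these columns. All constants below are independent of $N$ and $d$. We use four kinds of smooth functions.

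*Gate.* Let $\Psi:\mathbb R^d\to[0,1]$ have a fixed smooth nonincreasing radial profile. It equals $1$ on $\|z\|\le1/4$ and $0$ on $\|z\|\ge1/2$. Thus $-\nabla\Psi(z)$ is a nonnegative multiple of $z$.

*Attraction.* Let $\eta(z)=\sqrt{1+\|z\|^2}-1$ and $\rho=\sqrt2\,\nabla\eta$. The map $\nabla\eta$ is $1$-Lipschitz, has norm at most $1$, and has bounded second derivative. Also $\rho(u)=u$ for unit vectors $u$. Since both terms below point along $z$,

$$
\|\nabla\eta(z)-t\nabla\Psi(z)\|\ge1/\sqrt{17}\qquad\text{for }\|z\|\ge1/4,\ t\ge0. \tag{18}
$$

*Clock.* Let $b\ge0$ be smooth, with integral one and support in $[-1/4,1/4]$. Let $a:\mathbb R\to[0,1]$ be smooth, equal to $1$ on that interval, and supported in $(-1/2,1/2)$. Let $b_i$ and $a_i$ be their $N$-periodic translates centered at $i$. Then

$$
B_i(y)=1+\int_0^y\big(b_i(t)-1/N\big)\,dt
$$

is $N$-periodic and takes values in $[0,2]$.

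*Class probabilities.* Put

$$
\vartheta(y)=\ln\Big(1+\frac{N^2}{\pi^2}\sin^2\frac{\pi y}N\Big),\qquad w_i(y)=\frac{e^{-A\vartheta(y-i)}}{\sum_{l=1}^Ne^{-A\vartheta(y-l)}}.
$$

If $r$ is the distance from $y$ to $N\mathbb Z$, then

$$
1+4r^2/\pi^2\le e^{\vartheta(y)}\le1+r^2,\qquad|\vartheta'(y)|=O\big(1/(1+r)\big),\qquad|\vartheta''(y)|=O(1).
$$

When $y$ is within $1/4$ of $i$ modulo $N$, it follows that

$$
\sum_{l\ne i}\frac{w_l(y)}{w_i(y)}\le2\sum_{l\ge1}\Big(\frac{17/16}{1+4(l-1/4)^2/\pi^2}\Big)^A .
$$

The right side tends to zero as $A\to\infty$. Fix a universal $A$ such that $w(y)$ is then within $0.01$ of the $i$-th vertex of the simplex in $\ell_1$.

For $\theta=(y,z_0,z_1,\dots,z_N)\in\mathbb R\times(\mathbb R^d)^{N+1}$, write $\Psi_i=\Psi(z_i-u_i)$ and $\bar\Psi=\frac1N\sum_i\Psi_i$. For $M\ge4\cdot10^4$, define

$$
\begin{aligned}
f(\theta,v)={}&M\,{\rm KL}(v,w(y))+200\big(\tfrac12\|z_0\|^2-\langle Uv,z_0\rangle\big)\\
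&+\sum_{i=1}^N\eta\big(z_i-a_i(y)\rho(z_0)\big)+C_0\sum_{i=1}^N(1-\Psi_i)B_i(y).
\end{aligned} \tag{19}
$$

The universal constant $C_0$ is chosen in Lemma 5. The optimal label is

$$
v_i(\theta)\propto w_i(y)\exp(200\langle u_i,z_0\rangle/M).
$$

Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so

$$
\|v(\theta)-w(y)\|_1\le200\|z_0\|/M. \tag{20}
$$

### B. Some Auxiliary Lemmas

**Lemma 5.** If $\bar\Psi\le1/2$, then $\|\nabla_\theta f(\theta,v)\|>1/10$ at $v=v(\theta)$.

*Proof:* Suppose that the norm is at most $1/10$. At most one $a_i(y)$ is nonzero, so the third term of (19) contributes at most $\sqrt2$ to the $z_0$-gradient. Therefore

$$
\|z_0-Uv\|\le0.01,\qquad\|z_0\|\le2,\qquad\|v-w(y)\|_1\le400/M\le0.01,
$$

where the last bound is (20).

The $y$-derivative of the first term of (19) is

$$
MA\sum_i(v_i-w_i(y))\,\vartheta'(y-i).
$$

It is bounded independently of $M$. The $y$-derivative of the third term is also bounded. Let the universal constant $C_1$ bound their sum, and set $C_0=2C_1+1$.

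The $y$-derivative of the last term is

$$
C_0\Big(\sum_i(1-\Psi_i)b_i(y)-1+\bar\Psi\Big).
$$

If the sum over $i$ were zero, we would have $\partial_yf\le-1/2$. So some $i$ has $b_i(y)>0$ and $\Psi_i<1$.

For this $i$, we have $a_i(y)=1$ and $\|z_i-u_i\|>1/4$. Moreover, $v$ is within $0.02$ of the $i$-th vertex in $\ell_1$. Hence $\|z_0-u_i\|\le0.03$ and $\|\rho(z_0)-u_i\|\le0.05$. The $z_i$-gradient is thus within $0.05$ of

$$
\nabla\eta(z_i-u_i)-C_0B_i(y)\nabla\Psi(z_i-u_i).
$$

By (18), its norm is at least $1/\sqrt{17}-0.05>1/10$, a contradiction. ∎

**Lemma 6.** There is a universal $C_2\ge1$ such that $\min_vf(0,v)-\inf f\le C_2N$. If $\|U\|_{\rm op}\le2$, then $\nabla_\theta f$ is $C_2M$-Lipschitz in $\theta$ and in $v$.

*Proof:* We have $f\ge-100$ and $f(0,w(0))\le2C_0N$.

For the Hessian in $\theta$, consider the four terms of (19).

- The first depends only on $y$. Its second derivative is $O(M)$, because $\vartheta'$ and $\vartheta''$ are bounded.
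- The second has Hessian norm $200$.
- In the third, near any point, all but at most one summand have the separable form $\eta(z_i)$. The remaining summand composes maps with bounded first and second derivatives.
- In the fourth, the $z$-Hessian is block diagonal and bounded. The $yy$-entry is bounded because the $b_i$ have disjoint supports. The mixed part is bounded because $\sum_i(b_i(y)-1/N)^2=O(1)$.

Finally, $\nabla_\theta f$ is affine in $v$. Its linear part consists of $MA\sum_iv_i\vartheta'(y-i)$ and $-200Uv$. Since $\sum_i\vartheta'(y-i)^2=O(1)$, its operator norm is $O(M)$. ∎

Fix $\gamma>0$. Let the oracle for $f$ add the noise $-(200/\gamma)Zv$ to the $z_0$-gradient. Here $Z\in\mathbb R^{d\times N}$ has independent $\mathcal N(0,1/d)$ entries and is drawn afresh at each call.

**Lemma 7.** Suppose that an algorithm makes at most $Q\le N/(256\gamma^2)$ calls of each kind. If $d$ is large enough in terms of $Q$, its output satisfies $\mathbb E\bar\Psi\le1/4$.

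*Proof:* For a gradient call at labels $v,v'$, choose an orthonormal basis of a plane containing both. For each basis vector $o$, reveal $(\gamma U+Z)o$. Given $U$ and the past, these two observations are independent Gaussian vectors with covariance $I_d/d$. The answer to the call depends on $U$ and $Z$ only through these observations and the gates $\Psi_i$.

Define the exposure of class $i$ by $X_i=\gamma^2\sum_oo_i^2$, where the sum runs over all basis vectors used. Then $\sum_iX_i\le2\gamma^2Q$. So at most $N/8$ classes have $X_i>1/16$. It remains to prove that, for each $i$,

$$
\mathbb P\big(X_i\le1/16\text{ and }\Psi_i>0\text{ at the output}\big)\le1/8. \tag{21}
$$

Condition on the other hidden vectors and on the randomness of the algorithm. We compare two modified runs. In both, $\Psi_i$ is replaced by zero in (19).

- In run 1, $u_i$ is replaced by zero in the Gaussian observations, starting from the first one that would take its exposure above $1/16$.
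- In run 0, $u_i$ is replaced by zero in all Gaussian observations.

Label calls are answered as before. Let $\mathbb P_1$ and $\mathbb P_0$ be the joint laws of $u_i$ and the transcript. Let $E$ be the event that some query, or the output, has $\|z_i-u_i\|<1/2$.

On the event in (21), the true run agrees with run 1 until the first such point has been chosen. So the probability in (21) is at most $\mathbb P_1(E)$.

Given $u_i$ and the past, the two runs differ only in the means of the Gaussian observations. The chain rule gives

$$
{\rm KL}(\mathbb P_1,\mathbb P_0)\le\frac d2\cdot\frac1{16}=\frac d{32}.
$$

In run 0, the answers depend on $u_i$ only through the numbers $\langle u_i,z_0\rangle$ at label calls. Apply Gram–Schmidt, in order, to the blocks $z_0$ and $z_i$ of all queries and of the output. Pad the list to obtain $Q'=6Q+2$ orthonormal vectors.

Each vector is determined by the earlier inner products with $u_i$ and by randomness independent of $u_i$. By rotation invariance and induction, the $Q'$ inner products have the law of the first $Q'$ coordinates of a uniform unit vector. On $E$, their squares sum to at least $3/4$.

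Let $W$ and $W'$ be independent chi-square variables with $Q'$ and $d-Q'$ degrees of freedom. For large $d$,

$$
\mathbb P_0(E)\le\mathbb P(W\ge3W')\le\mathbb E\,e^{(W-3W')/4}=2^{Q'/2}(5/2)^{-(d-Q')/2}\le e^{-d/3}.
$$

Data processing gives $\mathbb P_1(E)\ln(1/\mathbb P_0(E))\le{\rm KL}(\mathbb P_1,\mathbb P_0)+\ln2$. Thus $\mathbb P_1(E)\le3/32+3\ln2/d\le1/8$ for large $d$. ∎

### C. The Proof of Theorem 2

Set

$$
\epsilon_0=30\epsilon,\quad\lambda=2C_2\sqrt{\frac{\alpha_1}L},\quad M=\frac{\alpha_1}{\epsilon_0\lambda},\quad N=\Big\lfloor\frac\Delta{C_2\epsilon_0\lambda}\Big\rfloor,\quad\gamma=\frac{200\epsilon_0}s .
$$

For small $c$, the range of $\alpha_1$ ensures $M\ge4\cdot10^4$ and $N\ge2$. Start at $\theta^0=0$ and give every client the cost

$$
F_k(\theta,v)=\epsilon_0\lambda f(\theta/\lambda,v).
$$

This has the stated form with $C=N$, because ${\rm KL}(v,w)-{\rm KL}(v,\mathbf 1/N)$ is affine in $v$. The rescaled noise is $-sZv$, whose second moment is $s^2\|v\|^2$.

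By Lemma 6, the initial gap is at most $\Delta$. If $\|U\|_{\rm op}\le2$, then $\nabla_\theta F_k$ is $L/2$-Lipschitz in $\theta$ and $\frac12\sqrt{L\alpha_1}$-Lipschitz in $v$. This proves the smoothness claims.

For small $c$, (10) implies $T\tau_\Sigma\le N/(256\gamma^2)$. Apply Lemma 7 to the calls of all clients together. By Markov's inequality, $\bar\Psi\le1/2$ with probability at least $1/2$.

For large $d$, we also have $\|U\|_{\rm op}\le2$ with probability at least $3/4$. So there is a fixed $U$ with $\|U\|_{\rm op}\le2$ for which $\bar\Psi\le1/2$ with probability at least $1/4$. On that event, Lemma 5 gives $\|G(\hat\theta)\|>3\epsilon$. Hence $\mathbb E\|G(\hat\theta)\|^2>\epsilon^2$. ∎

## Appendix E: Proof of Theorem 3

It suffices to prove each term of (11) separately.

**The second term.** Take the label-free costs $L\theta^2/2\pm3\epsilon\theta$ on $\mathbb R$, with additive $\mathcal N(0,\sigma^2)$ noise. The left side of (4) is zero, and the initial gap is $9\epsilon^2/(2L)\le\Delta$.

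If $T\tau_\Sigma\le\sigma^2/(36\epsilon^2)$, the two transcripts have KL divergence at most $1/2$. Their total variation distance is then at most $1/2$. For one of the two costs, the output fails to have the sign of the minimizer with probability at least $1/4$. In that case $|G(\hat\theta)|\ge3\epsilon$, so $\mathbb E|G(\hat\theta)|^2>\epsilon^2$.

**The third term.** Let $c_0\le1$ be the constant of Theorem 2. Fix $j$ with $\varphi_j>0$, and put $\alpha_1=4^j\epsilon^2/(c_0L)$ and $s^2=\sigma^2\varphi_j$.

If $\alpha_1>c_0L\Delta^2/\epsilon^2$, then $2^j>c_0L\Delta/\epsilon^2$. The required bound for this $j$ follows from the second term.

Otherwise Theorem 2 applies. Its instance satisfies Assumption 2, since $s\le\sigma$. Pinsker's inequality and the concavity of $\varphi$ give

$$
s^2\|v(\theta')-v(\theta)\|^2\le2\sigma^2\varphi(\alpha_1)\min\{1,D/\alpha_1\}\le2\sigma^2\varphi(D).
$$

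So $\varphi$ is a modulus for this instance, and (10) must fail. This means that

$$
T=\Omega\Big(\frac{L\Delta\sigma^2}{\tau_\Sigma\epsilon^4}\,2^{-j}\varphi_j\Big).
$$

**The first term.** Since $\max_k\omega_k\le2/3$, the clients can be split into two groups, each of weight at least $1/3$. Use $\eta$, $u_i$ and $\Psi_i$ from Appendix D, with $N=T+1$ and $\Psi_0=1$. For $1\le i\le N$, put

$$
f_i=\eta(z_i-\Psi_{i-1}u_i)+2(1-\Psi_{i-1}).
$$

Give one group the sum of the odd terms and the other the sum of the even terms, each divided by the weight of the group. The local gradients are $O(1)$-Lipschitz. The global cost $\sum_if_i$ is nonnegative and is at most $2N$ at the origin. There are no labels and no noise.

Suppose that $\Psi_N=0$, and let $i$ be the first index with $\Psi_i<1$. The $z_i$-gradient of the global cost is $\nabla\eta(z_i-u_i)-t\nabla\Psi(z_i-u_i)$, where $t\ge0$ because $\|\nabla\eta\|\le1$. By (18), its norm exceeds $1/5$.

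Consider a modified run in which, during round $r$, every $f_i$ with $i>r$ is replaced by $\eta(z_i)+2$. It agrees with the true run unless a client holding such an $f_i$ queries a point with $\|z_{i-1}-u_{i-1}\|<1/2$.

In the modified run, each such client's queries are independent of $u_{i-1}$. Indeed, this vector has either not appeared yet, or has appeared only in the current round and only to the other group. Likewise, the output is independent of $u_N$.

A point independent of a uniform unit vector lies within $1/2$ of it with probability at most $4/(3d)$. For large $d$, a union bound shows that the true output has $\Psi_N=0$ with probability at least $1/2$.

Now replace each cost $f$ by $10\epsilon\lambda f(\cdot/\lambda)$, where $\lambda$ is a large constant times $\epsilon/L$. Then Assumption 1 holds and $\mathbb E\|G(\hat\theta)\|^2>\epsilon^2$. The initial gap is $O((T+1)\epsilon^2/L)$, and by hypothesis it must exceed $\Delta$. Since $\epsilon^2\le cL\Delta$, this gives $T=\Omega(L\Delta/\epsilon^2)$. ∎
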